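# The Cybersecurity-Privacy Frontier When the Mechanism Does Not Know the Baseline

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monitoring record with Gaussian differential privacy parameter $\mu$ can expose an attack on $\kappa$ accounts, with false-alarm probability $\alpha$ and miss probability $\beta$, as soon as $\kappa\mu\ge z_\alpha+z_\beta$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. This presumes a mechanism built around the benign state. We determine the cost of detection when only the detector is given that state. One record must then separate every two states that differ in at least $\kappa$ accounts, for any number of accounts and any finite set of behaviors. For $\alpha\le\beta\le1/4$ the least sufficient $\mu$ is $z_\beta/\sqrt\kappa+\sqrt{z_\alpha/\kappa}+z_\alpha/\kappa$, up to absolute constant factors. For fixed $\beta$ and $\alpha\to0$ it satisfies $\kappa\mu A_\beta(\mu)\sim z_\alpha$ uniformly in $\kappa$, with an explicit function $A_\beta$. Gaussian noise on a fixed statistic is exactly optimal when $\alpha=\beta$, but at fixed $\beta$ it loses an unbounded factor as $\alpha\to0$ and $\kappa\to\infty$. The asymptotically optimal record is a randomized response followed by a noisy checksum of that response. The converse holds for every mechanism. It also gives the largest possible quantiles of the privacy loss when $k$ independent records are redrawn: for bounded $\mu$ and $k\mu^2\to\infty$, each fixed quantile has order $k^2\mu^4$, and we find the constant.**

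***Index Terms*—Differential privacy, group privacy, hypothesis testing, perfect generalization, security monitoring, trade-off.**

## I. Introduction

A monitoring record is often written before anyone knows what it will be compared with. A forensic log is read against a reference state reconstructed later, and an agent on a monitored host may not be trusted with the reference at all. Mohammadi Ruzbahani [1] measures the privacy cost of a record by its visibility $\mu$, its parameter in Gaussian differential privacy (GDP) [2], and shows that detecting an attack of salience $\kappa$ costs visibility $(z_\alpha+z_\beta)/\kappa$. The mechanism that attains this price adds noise to a matched statistic, such as the distance to the benign state. It must therefore know the benign state or the attack in advance.

We find the price for a mechanism that knows neither. Gaussian noise on a fixed statistic then needs $\kappa\mu^2\ge(z_\alpha+z_\beta)^2$. For small false-alarm budgets one can do much better, because a record can create its own matched statistic. A first release gives a noisy list of behaviors for each account. A second release counts the accounts whose true behavior is on their list. Each attacked account moves this count, relative to the benign state, by an amount of order $\mu$ on average when $\mu\le1$. The signal-to-noise ratio is then of order $\kappa\mu^2$ instead of $\mu\sqrt\kappa$. The main work is to prove that no mechanism does better.

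Our results concern finite sets of behaviors and the Hamming metric.

- We determine the least visibility up to absolute constants, for all $\kappa$ and all $\alpha\le\beta\le1/4$. We determine it exactly for $\alpha=\beta$, and with its sharp constant for fixed $\beta$ and $\alpha\to0$ (Theorem 2).
- We construct a monitor that attains the sharp constant. Its two releases each use almost the whole privacy budget, and its detector does not need to know the attack.
- We find the largest typical privacy loss that a GDP mechanism can incur between two independent samples of $k$ independent records, when $\mu$ is bounded and $k\mu^2\to\infty$ (Theorem 1).
- For $\mu\le1$ and $\alpha\le1/4$, we show that an attacker with impact $\kappa^\gamma$ secures undetected impact of order $(z_\alpha/\mu^2)^\gamma$ against the best monitor (Theorem 3). The exponent of $\mu$ is twice that in [1].

## II. Related work

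Earlier analyses of attack detection under differential privacy fix a statistic and add noise to it [3], [4]. The ceiling in [1] covers all mechanisms and is attained by a matched one. In private hypothesis testing, Canonne et al. [5] and Chen et al. [6] likewise build the mechanism from the hypotheses. Scheffler and Mayer discuss keeping detection rules secret from the client [7], which is one reason to drop that assumption.

Our problem can also be read as equality testing with one private message. McGregor et al. bound the error of two-party private estimation of Hamming distance [8], and Pagh and Stausholm give purely private sketches for the size of a symmetric difference [9]. These works concern estimation error and do not determine the two testing errors under GDP.

The closest results are on perfect generalization, which compares the outputs of a mechanism on two independent samples. Cummings et al. treat pure differential privacy by applying concentration of measure to the log-density of the output, which is Lipschitz in the data [10]. Ghazi et al. show that $(\varepsilon,\delta)$-privacy on $k$ records gives a privacy loss of order $\varepsilon\sqrt k$, up to logarithmic factors, provided that this quantity is sufficiently small [11, Th. 13]. Reliable detection takes place in the opposite range. There, Rogers et al. bound the max-information by order $k\varepsilon^2$ for small $\delta$ [12]; see also [8], [13] for mutual information. Such bounds limit how likely an output is under the true data. Detection depends also on how unlikely it is under other data, and that is where the order $k^2\mu^4$ arises. Rogers et al. also show that max-information bounds for product data can fail when a private release follows a short earlier message. Our construction has a similar two-stage form.

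The lists we use are the unary randomized response of RAPPOR [14]. The converse uses a variant of Marton's sequential coupling [15]. Proposition 1 rests on Enflo's inequality [16], and the spectral step in Proposition 5 is the standard one behind Markov type in Hilbert space [17].

## III. Model

### A. Monitoring

There are $n$ accounts, each with a behavior in a finite set $\mathcal B$. States are points of $\mathcal X=\mathcal B^n$, and $d$ is the Hamming distance. An attack replaces the benign state $x$ by $x^A$ and has salience $d(x,x^A)$. A mechanism $M$ assigns to each state the law $M(x)$ of a record. A test $\psi$ maps records to $[0,1]$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

Call two laws $P,Q$ *$\mu$-close* if $\mathbb E_Q\psi\le\Phi(\Phi^{-1}(\mathbb E_P\psi)+\mu)$ for every test. A mechanism has visibility at most $\mu$ if $M(x)$ and $M(x')$ are $\mu$-close whenever $d(x,x')=1$. We use three facts from [2].

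- **(P1)** Two laws are $\mu$-close exactly when they are the images of $N(\mu/2,1)$ and $N(-\mu/2,1)$ under one Markov kernel. Closeness is therefore symmetric and survives post-processing, and close laws have the same null sets. For convex $F$ homogeneous of degree one, $\int F(dP,dQ)$ is at most its value for the normal pair. In particular, $\mathrm{TV}(P,Q)\le a(\mu):=2\Phi(\mu/2)-1$.
- **(P2)** If the first components of two joint laws are $\mu_1$-close, and the second components are $\mu_2$-close given each value of the first, then the joint laws are $\sqrt{\mu_1^2+\mu_2^2}$-close. Taking $\mu_1=0$ shows that closeness survives mixing with common weights.
- **(P3)** If $M$ has visibility at most $\mu$, then $M(x)$ and $M(x')$ are $\mu\, d(x,x')$-close.

Throughout, $\kappa$ is a positive integer and $0<\alpha<1/2$, so that $z_\alpha>0$ and $\alpha\le e^{-z_\alpha^2/2}$.

**Definition 1** (Universal monitor)**.** Let $0<\beta<1-\alpha$. A mechanism is $(\kappa,\alpha,\beta)$-*universal* if every pair with $d(x,x^A)\ge\kappa$ has a test with $\mathbb E_{M(x)}\psi\le\alpha$ and $\mathbb E_{M(x^A)}\psi\ge1-\beta$. The *least visibility* $m(\kappa,\alpha,\beta)$ is the supremum, over $n$ and $\mathcal B$, of the infimum of the visibilities of such mechanisms.

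The test may depend on both states. Call it *blind* if it depends only on $x$.

**Proposition 1** (Benchmarks)**.** *(i) We have $m\ge(z_\alpha+z_\beta)/\kappa$. (ii) Among Gaussian monitors $F(x)+Z$, with $F$ any fixed vector statistic and $Z$ standard normal, the least visibility is $(z_\alpha+z_\beta)/\sqrt\kappa$.*

*Proof:* Part (i) is (P3), as in [1, Prop. 1]. A Gaussian monitor separates a pair exactly when $\|F(x)-F(x^A)\|\ge z_\alpha+z_\beta$, and its visibility is the Lipschitz constant $\mu$ of $F$. On a binary subcube of dimension $\kappa$, Enflo's inequality [16] bounds the mean squared image of a diagonal by $\kappa$ times the mean squared image of an edge. Some diagonal thus has image of length at most $\mu\sqrt\kappa$. Conversely, $\mu/\sqrt2$ times the one-hot encoding of the accounts has $\|F(x)-F(x')\|=\mu\sqrt{d(x,x')}$. ∎

### B. Matching rate

For $\mu>0$ put $p_\pm(u)=\varphi(u\mp\mu/2)$ and $h=(\sqrt{p_+}+\sqrt{p_-})^2$. Then $p_+-p_-=h\tanh(\mu u/4)$ and

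$$\int_c^\infty h=\Phi(\mu/2-c)+\Phi(-\mu/2-c)+2e^{-\mu^2/8}\Phi(-c).\tag{1}$$

This exceeds one at $c=0$. For $\beta\in[0,1)$ let $c>0$ be the point at which it equals $1-\beta$. The *matching rate* is

$$A_\beta(\mu)=\frac{\Phi(c+\mu/2)-\Phi(c-\mu/2)}{1-\beta}=\frac1{1-\beta}\int_c^\infty h(u)\tanh\frac{\mu u}4\,du.\tag{2}$$

With $r_0=\tanh(\mu c/4)$, the second form gives $0<r_0<A_\beta(\mu)<1$.

**Lemma 1** (Limits)**.** *The ratio $A_\beta(\mu)/\mu$ extends to a positive continuous function of $(\beta,\mu)\in[0,1)\times[0,\infty)$, with value $\varphi(z_{(1-\beta)/4})/(1-\beta)$ at $\mu=0$. For fixed $\beta$, $A_\beta(\mu)\to1$ as $\mu\to\infty$.*

*Proof:* Expression (1) is smooth, with negative derivative in $c$, also at $\mu=0$, where it is $4\Phi(-c)$. Hence $c$ is continuous in $(\beta,\mu)$. The quantity $(1-\beta)A_\beta(\mu)/\mu$ is the average of $\varphi$ over $[c-\mu/2,c+\mu/2]$, which gives the first claim. For the second,

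$$(1-\beta)(1-A_\beta)=2\int_c^\infty\big(p_-+\sqrt{p_+p_-}\big)\le2\Phi(-\mu/2)+e^{-\mu^2/8}.$$ ∎

## IV. The frontier of universal monitoring

This section constructs a monitor, proves two ceilings that hold for every mechanism, and combines them.

### A. Checksum monitor

The monitor has four parameters: a silence probability, a law for a fidelity $r\in[0,1)$, a gain $\nu>0$ and a dither width $b\ge0$. On state $x$ it runs as follows, with all draws independent.

1. With the silence probability, it stores an empty record and stops.
2. For each account $i$ it draws $r_i$ and stores a list $W_i\subseteq\mathcal B$. The list contains $x_i$ with probability $(1+r_i)/2$ and each other behavior with probability $(1-r_i)/2$.
3. With $q_W(x)=\#\{i:x_i\in W_i\}$, it stores the checksum $S=\nu q_W(x)+Z+\zeta$, where $Z$ is standard normal and $\zeta$ is uniform on $[-b,b]$.

The detector for the benign state $x$ raises an alarm when the record is nonempty and $S>\nu q_W(x)+z_\alpha+b$. It is blind, and its false-alarm probability is at most $\alpha$. Under an attack of salience $k$, a nonempty record satisfies

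$$S-\nu q_W(x)=\nu D+Z+\zeta,\qquad D=q_W(x^A)-q_W(x).\tag{3}$$

Here $D$ is a sum of $k$ independent variables in $\{-1,0,1\}$, each with mean $\mathbb Er$. Untouched accounts cancel, so $n$ plays no role.

**Proposition 2** (Plain checksum)**.** *With no silence, $b=0$ and constant fidelity $r=a(\nu_1)$, the visibility is at most $\sqrt{2\nu_1^2+\nu^2}$. If $\nu_1=\nu$, an attack of salience $k$ is missed with probability at most*

$$e^{-k\nu^2/16}+\Phi\big(z_\alpha-k\nu a(\nu)/4\big).\tag{4}$$

*Proof:* Changing one account alters the laws of two membership bits. Each bit can be generated as the sign of an $N(\pm\nu_1/2,1)$ variable. Given the lists, $q_W$ changes by at most one. The visibility bound follows from (P1) and (P2).

The variable $2D$ is a sum of $2k$ independent signs of mean $r=\tanh\theta$, and each sign has Laplace transform $1/\cosh\theta$ at $\theta$. Concavity of $\tanh$ gives $\theta r\le2\ln\cosh\theta$. Therefore

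$$\Pr\{D\le kr/4\}\le\big(e^{\theta r/4}/\cosh\theta\big)^{2k}\le(1-r^2)^{k/2}.$$

The square $[-\nu/2,\nu/2]^2$ contains the disc of radius $\nu/2$, so $a(\nu)^2\ge1-e^{-\nu^2/8}$. Now apply (3). ∎

The plain monitor divides its budget between the lists and the checksum. A wide dither removes this loss.

**Proposition 3** (Tuned checksum)**.** *Fix $\beta\in[0,1)$, $\bar\mu>0$ and $\eta\in(0,1/4]$. There is $b=b(\beta,\bar\mu,\eta)$ such that, for every $\nu\in(0,\bar\mu]$, some checksum monitor has visibility at most $(1+\eta)\nu$ and misses every attack of salience $k\ge1$ with probability at most*

$$\beta+\frac1{\eta^2kA^2}+\Phi\big(z_\alpha+2b-(1-2\eta)k\nu A\big),\qquad A=A_\beta(\nu).\tag{5}$$

*Proof:* Take silence probability $\beta$ and gain $\nu$, and compute $p_\pm$, $h$ and $c$ at visibility $\nu$. Draw $u$ with density $h/(1-\beta)$ on $[c,\infty)$, and put $r=\tanh(\nu\min(u,\bar u)/4)$. By (2), $A-\mathbb Er\le\nu\,\mathbb E(u-\bar u)_+/4$. Since $h(u)\le4\varphi(u-\nu/2)$ for $u\ge0$, Lemma 1 lets us choose $\bar u=\bar u(\beta,\bar\mu,\eta)$ with $\mathbb Er\ge(1-\eta)A$. As $\operatorname{Var}D\le k$, Chebyshev's inequality and (3) give (5) for any $b$.

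*The lists.* Let two states differ in one account, with behaviors $s$ and $s'$. First omit the truncation at $\bar u$ and reveal all the variables $u_i$. Then $(1\pm r)^2/4=p_\pm/h$. Consider the outcome in which the record is nonempty, this account draws $u$, and its list contains $s$ but not $s'$. It has density $p_+(u)$ under $s$ and $p_-(u)$ under $s'$. The opposite membership pattern has the two densities exchanged, and all other outcomes have likelihood ratio one.

This is the experiment obtained from the normal pair by merging $(-c,c)$ into a point, so the two laws are $\nu$-close. Truncation amounts to further random flips of the membership bits and preserves closeness. After truncation, the likelihood ratio also lies in $[e^{-\bar u\nu},e^{\bar u\nu}]$.

*The whole record.* Let $x,x'$ be neighbors. Consider three laws: $M(x)$, the hybrid with lists drawn from $x'$ and checksum computed from $x$, and $M(x')$. They have the same null sets. Let a nontrivial test have means $\Phi(v_0),\Phi(v_1),\Phi(v_2)$ under them.

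The first two laws are the same post-processing of the lists, so $|v_1-v_0|\le\nu$. Given the lists, the last two differ by a shift of $Z+\zeta$ by at most $\nu$. Hence $|v_2-v_1|\le\nu$ and $|\Phi(v_2)-\Phi(v_1)|\le\nu/(2b)$.

Put $R=\bar\mu+\bar u/\eta$ and $b=1/(2\eta\varphi(R+\bar\mu))$. If $|v_1|<R$, the mean value theorem gives $|v_2-v_1|\le\eta\nu$. If $|v_1|\ge R$, the segment from $v_0$ to $v_1$ lies in $|v|\ge\bar u/\eta$. On that segment $\ln\Phi(-|v|)$ has slope at least $|v|$ in absolute value, and by the likelihood-ratio bound it changes by at most $\bar u\nu$. Hence $|v_1-v_0|\le\eta\nu$. In both cases $|v_2-v_0|\le(1+\eta)\nu$. ∎

The lists spend the budget on tests of moderate size, and the checksum spends it on tests of extreme size. No test gains appreciably from both.

### B. Detection ceiling

Let $\pi=\pi_1\otimes\cdots\otimes\pi_k$ be a product law on $\mathcal B^k$, and discard behaviors of probability zero. Let $M$ have visibility at most $\mu$. Draw $X\sim\pi$ and $Y\sim M(X)$, and independently draw $X'\sim\pi$. The *privacy loss* between the two samples is

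$$L=\ln\frac{dM(X)}{dM(X')}(Y).$$

Every test satisfies $\mathbb E_{M(x)}\psi\le\Pr\{L\ge\ell\mid X=x,X'=x'\}+e^\ell\,\mathbb E_{M(x')}\psi$. For a $(\kappa,\alpha,\beta)$-universal mechanism this gives

$$\Pr\{L\ge\ell\}\ge1-\beta-e^\ell\alpha-\Pr\{d(X,X')<\kappa\}.\tag{6}$$

An upper bound on $L$ is therefore a ceiling on detection.

Let $\bar M$ be the law of $Y$, and let $f(x,y)=dM(x)/d\bar M$, which we may take to be positive. Let $f_j(x_{\le j},y)$ be the $\pi$-average of $f$ over the later coordinates, so that $f_0=1$. The density of $X_j$ relative to $\pi_j$, given $O_j=(X_{<j},Y)$, is

$$g_j(s)=\frac{f_j(X_{<j},s,Y)}{f_{j-1}(X_{<j},Y)}.$$

Put $\Delta_j=\sum_s\pi_j(s)(g_j(s)-1)_+$, the total variation distance between this posterior and the prior.

**Lemma 2** (Leakage about one account)**.** *Let $\mu\le\bar\mu$ and $\beta\in[0,1)$. Then (i) $\mathbb E\ln g_j(X_j)\le\mu^2/2$; (ii) $\mathbb E\sum_s\pi_j(s)(g_j(s)-1)^4\le C(\bar\mu)\mu^4$; and (iii) $\mathbb E(\Delta_j-r_0)_+\le(1-\beta)(A_\beta(\mu)-r_0)$.*

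*Proof:* Let $P_s$ be the law of $O_j$ given $X_j=s$. By independence of the accounts and (P2), these laws are $\mu$-close to each other and to their mixture $\bar P$. Moreover $g_j(s)=dP_s/d\bar P$. Parts (i) and (ii) follow from (P1), since the values for the normal pair are $\mu^2/2$ and $e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3=O(\mu^4)$.

(iii) Let $W=\{s:g_j(s)>1\}$ have posterior mass $p$ and prior mass $q$. Put $p_1=p(1-q)$ and $p_0=q(1-p)$. Then $\Delta_j=p_1-p_0$, and $\sqrt{p_1}+\sqrt{p_0}\le1$ by the Cauchy–Schwarz inequality. Hence $(\Delta_j-r_0)_+\le F(p_1,p_0)$, where

$$F(p_1,p_0)=\big(|p_1-p_0|-r_0(\sqrt{p_1}+\sqrt{p_0})^2\big)_+.$$

The function $F$ is nonnegative, symmetric, convex and homogeneous of degree one.

Draw $s,s'$ independently from $\pi_j$, and draw $O_j$ either from $P_s$ or from $P_{s'}$. The two resulting laws of $(O_j,\mathbf 1\{s\in W\},\mathbf 1\{s'\in W\})$ are $\mu$-close, and $O_j$ has law $\bar P$ under both. Given $O_j$, the patterns $(1,0)$ and $(0,1)$ have probabilities $p_1,p_0$ under the first law and $p_0,p_1$ under the second. By (P1) and (2),

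$$2\,\mathbb EF(p_1,p_0)\le\int h(u)\big(|\tanh(\mu u/4)|-r_0\big)_+du=2(1-\beta)(A_\beta(\mu)-r_0).$$ ∎

Under GDP the log-density need not be Lipschitz in the state. The next lemma shows that, where the density is small, the square root of its negative logarithm is nearly Lipschitz. For a floor $w_0$, define the *depth* and the *excess* by

$$w(x,y)=\max\Big\{w_0,\sqrt{2(-\ln f(x,y))_+}\Big\},$$

$$\epsilon(x,x',y)=\big(|w(x,y)-w(x',y)|-(1+\eta)\mu\big)_+.$$

**Lemma 3** (Depth)**.** *If $0<\eta\le1$, $w_0\ge1/\eta$ and $d(x,x')\le1$, then*

$$\int\epsilon(x,x',y)^2\,d\bar M(y)\le4\mu^2e^{-\eta w_0^2}.$$

*Proof:* Write $f,w$ and $f',w'$ for the values at $x$ and $x'$, and define $\vartheta$ by $w'=w+\mu(1+\vartheta)$. We always have $f\ge e^{-w^2/2}$. Where $\vartheta\ge0$ we have $w'>w_0$, so $f'=e^{-w'^2/2}$. There we also have $(w'^2-w^2)/2\ge w\mu(1+\vartheta)+\mu^2/2$.

By (P1), for every $v\ge0$,

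$$\int f^{1+v/\mu}(f')^{-v/\mu}\,d\bar M\le e^{v^2/2+v\mu/2}.$$

Substituting the preceding bounds gives

$$\int_{\{\vartheta\ge0\}}\exp\big(-(w-v)^2/2+vw\vartheta\big)\,d\bar M\le1.$$

Thus the integral of $e^{v^2\vartheta}$ over $\{\vartheta\ge0,\ v\le w<v+1\}$ is at most $\sqrt e$. For $v\ge1$ we have $(\vartheta-\eta)_+^2\le e^{v^2(\vartheta-\eta)}$. Summing over $v=w_0,w_0+1,\dots$ yields

$$\int(\vartheta-\eta)_+^2\,d\bar M\le\frac{\sqrt e}{1-e^{-2}}\,e^{-\eta w_0^2}\le2e^{-\eta w_0^2}.$$

Exchange $x$ and $x'$, add the two bounds and multiply by $\mu^2$. ∎

**Theorem 1** (Typical privacy loss)**.** *Fix $\beta\in(0,1)$ and $\bar\mu>0$. Let $t=\mu\sqrt k\to\infty$ with $\mu\le\bar\mu$, and write $A=A_\beta(\mu)$.*

*(i) For each $\eta\in(0,1/4]$, uniformly over finite sets $\mathcal B$, product laws and mechanisms of visibility at most $\mu$,*

$$\Pr\Big\{L\ge\tfrac12\big((1+5\eta)k\mu A\big)^2\Big\}\le\frac{1-\beta}{1+\eta}+o(1).\tag{7}$$

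*(ii) The supremum of the $\beta$-quantile of $L$ over the same class is $(1+o(1))\tfrac12(k\mu A)^2$.*

*Proof:* (i) Constants and $o(1)$ terms depend only on $\beta$, $\bar\mu$ and $\eta$. By Lemma 1, $A$ has order $\mu$, so $k\mu A$ has order $t^2$. Put $H=t^{5/2}$, $w_0=t^{3/2}$ and $\theta=\eta A$. We join $X$ by a short path to a state independent of $Y$, and follow the depth along that path.

*Step 1: the start of the path.* The sequence $\ln f_j(X_{\le j},Y)$ is a submartingale, because the conditional means of its increments are relative entropies. By Lemma 2(i) its last term has mean at most $t^2/2$. The negative part of that term has mean at most $\sup_{f>0}f\ln(1/f)<1$. Doob's inequality gives

$$\Pr\{\max_j\ln f_j>H\}\le(t^2/2+1)/H=o(1).\tag{8}$$

Since $f$ is the density of $(X,Y)$ relative to $\pi\otimes\bar M$, we also have $\Pr\{w(X,Y)>w_0\}\le e^{-w_0^2/2}=o(1)$.

*Step 2: the coupling.* Generate $Y$ first, and then triples $(X_j,U_j,\xi_j)$ for $j=1,\dots,k$. Put $\underline g_j=(1-\theta)\min(g_j,1)$ and

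$$\Delta_j'=1-\sum_s\pi_j(s)\underline g_j(s)\in[\theta,\Delta_j+\theta],$$

$$R_j(s,s')=\frac{\big(g_j(s)-\underline g_j(s)\big)\big(1-\underline g_j(s')\big)}{\Delta_j'}.$$

Given the past, the triple equals $(s,s,0)$ with probability $\pi_j(s)\underline g_j(s)$, and $(s,s',1)$ with probability $\pi_j(s)\pi_j(s')R_j(s,s')$.

The conditional density of $X_j$ is $g_j$, so $(X,Y)$ has the required law. The conditional law of $U_j$ is $\pi_j$. Hence $U$ has law $\pi$ and is independent of $Y$, and $U_{>j}$ is independent of everything generated through step $j$.

The states $V^j=(X_{\le j},U_{>j})$ run from $V^0=U$ to $V^k=X$. The states $V^{j-1}$ and $V^j$ are at distance at most one and coincide when $\xi_j=0$. Therefore

$$w(U,Y)\le w(X,Y)+(1+\eta)\mu\sum_j\xi_j+\sum_j\xi_j\,\epsilon(V^{j-1},V^j,Y).\tag{9}$$

*Step 3: the length of the path.* Let $\bar\Delta=k^{-1}\sum_j\Delta_j$. Lemma 2(iii), convexity and Markov's inequality give

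$$\Pr\{\bar\Delta\ge(1+\eta)A\}\le\frac{(1-\beta)(A-r_0)}{(1+\eta)A-r_0}\le\frac{1-\beta}{1+\eta}.$$

The martingale sum $\sum_j(\xi_j-\Delta_j')$ has variance at most $k$, so it exceeds $\eta kA$ with probability $O(t^{-2})$. Outside these two events, $\sum_j\xi_j\le(1+3\eta)kA$.

*Step 4: the excess.* Both $g_j-\underline g_j$ and $1-\underline g_j$ are at most $|g_j-1|+\theta$. By Jensen's inequality and Lemma 2(ii),

$$\mathbb E\sum_{s,s'}\pi_j(s)\pi_j(s')R_j(s,s')^2\le\theta^{-2}\,\mathbb E\sum_s\pi_j(s)\big(|g_j(s)-1|+\theta\big)^4\le C\mu^2.$$

Let $\epsilon_j(s,s')$ be the excess at $Y$ between $(X_{<j},s,U_{>j})$ and $(X_{<j},s',U_{>j})$. The triple $(X_{<j},U_{>j},Y)$ has density $f_{j-1}$ relative to $\bigotimes_{i\ne j}\pi_i\otimes\bar M$. For large $t$, Lemma 3 thus gives

$$\mathbb E\Big[\mathbf 1\{f_{j-1}\le e^H\}\sum_{s,s'}\pi_j(s)\pi_j(s')\epsilon_j(s,s')^2\Big]\le4\mu^2e^{H-\eta w_0^2}.$$

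Given that triple, $\xi_j\,\epsilon(V^{j-1},V^j,Y)$ has mean $\sum_{s,s'}\pi_j(s)\pi_j(s')R_j(s,s')\epsilon_j(s,s')$. By the Cauchy–Schwarz inequality,

$$\sum_j\mathbb E\big[\mathbf 1\{f_{j-1}\le e^H\}\,\xi_j\,\epsilon(V^{j-1},V^j,Y)\big]\le Ct^2e^{(t^{5/2}-\eta t^3)/2}=o(1).$$

Together with (8), this shows that the last sum in (9) is at most one with probability $1-o(1)$.

*Step 5: conclusion.* Outside an event of probability $(1-\beta)/(1+\eta)+o(1)$,

$$w(U,Y)\le w_0+1+(1+\eta)(1+3\eta)k\mu A.$$

The pairs $(U,Y)$ and $(X',Y)$ have the same law, and $L\le\ln f(X,Y)+w(X',Y)^2/2$. By (8), the first term is at most $H=o(t^4)$ with probability $1-o(1)$. Since $w_0=o(t^2)$ and $(1+\eta)(1+3\eta)<1+5\eta$, we obtain (7).

(ii) The upper bound follows from (i). For the lower bound take $\eta<\min(\beta,1/4)$. Apply Proposition 3 with $\beta-\eta$ in place of $\beta$ and $\nu=\mu/(1+\eta)$, and choose $\alpha$ so that $z_\alpha=(1-3\eta)k\nu A_{\beta-\eta}(\nu)$. The bound (5) is then $\beta-\eta+o(1)$.

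Let $\pi$ be uniform with $|\mathcal B|\ge kt$, so that $\Pr\{d(X,X')<k\}\le1/t$. With $\ell=z_\alpha^2/2-\ln(2/\eta)$, inequality (6) gives $\Pr\{L\ge\ell\}\ge1-\beta+\eta/2-o(1)$. The $\beta$-quantile is thus eventually at least $\ell$. Let $\eta\to0$ and use Lemma 1. ∎

For small $\mu$ the largest median loss is about $0.085\,k^2\mu^4$. By comparison, independent Gaussian noise on each account gives a mean loss of at most $k\mu^2/2$.

**Proposition 4** (Ceiling for rare false alarms)**.** *Fix $\beta\in(0,1)$, $\bar\mu\ge1$ and $\eta\in(0,1/4]$. There is $C=C(\beta,\bar\mu,\eta)$ such that $m(\kappa,\alpha,\beta)<\mu\le\bar\mu$ implies*

$$z_\alpha\le(1+5\eta)\kappa\mu A_\beta(\mu)+C.\tag{10}$$

*Proof:* Take $n=k=\kappa$, $t=\mu\sqrt\kappa$, a set $\mathcal B$ with at least $\kappa t$ elements, and the uniform law. This space has a universal mechanism of visibility at most $\mu$. Let $\ell$ be the threshold in (7). When $t$ is at least a constant $t_0$, (6) and (7) bound $e^\ell\alpha$ below by a positive constant. Hence $z_\alpha^2\le2\ell+C$, which gives (10).

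Let $t<t_0$. If $\kappa<t_0^2$, Proposition 1(i) bounds $z_\alpha$ by a constant. Otherwise apply the case just proved at the larger visibility $t_0/\sqrt\kappa\le1$. By Lemma 1 this again bounds $z_\alpha$ by a constant. ∎

**Proposition 5** (Ceiling for the total error)**.** *With $m=m(\kappa,\alpha,\beta)$, we have $\alpha+\beta\ge2\Phi(-m\sqrt\kappa/2)$.*

*Proof:* Let $\mu>m$, and let $M$ be universal on $\mathcal B^n$ with visibility at most $\mu$. Take $\pi$ uniform. Let $X^0,X^1,\dots$ be the stationary chain that redraws one random account at each step. Its transition operator $\mathsf K$ is an average of orthogonal projections and so is positive semidefinite.

For real $\omega$, the function $F_\omega=f^{1/2+i\omega}$ is a unit vector of $L^2(\pi\otimes\bar M)$. The spectral theorem and Jensen's inequality give

$$\langle F_\omega,\mathsf K^\kappa F_\omega\rangle\ge\langle F_\omega,\mathsf KF_\omega\rangle^\kappa.\tag{11}$$

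For $p,q>0$, the characteristic function of the Cauchy law gives

$$\min(p,q)=\int p^{1/2+i\omega}q^{1/2-i\omega}\,\frac{d\omega}{2\pi(\omega^2+1/4)}.$$

Integrate (11) against this Cauchy density. The left side becomes $1-\mathbb E\,\mathrm{TV}(M(X^0),M(X^\kappa))$.

Let $P$ and $Q$ be the laws of $(X^0,X^1,Y)$ with $Y\sim M(X^0)$ and $Y\sim M(X^1)$, respectively. They are $\mu$-close, and $\langle F_\omega,\mathsf KF_\omega\rangle=\int dP^{1/2+i\omega}dQ^{1/2-i\omega}$. This integral is multiplicative under products. The right side of (11) therefore integrates to $1-\mathrm{TV}(P^{\otimes\kappa},Q^{\otimes\kappa})$, which is at least $2\Phi(-\mu\sqrt\kappa/2)$ by (P1) and (P2).

Universality gives $1-\mathrm{TV}\le\alpha+\beta$ for pairs at distance $\kappa$. Also $\Pr\{d(X^0,X^\kappa)<\kappa\}\le\kappa^2/n+\kappa/|\mathcal B|$. Let $n$ and $|\mathcal B|$ tend to infinity, and then let $\mu\downarrow m$. ∎

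### C. Frontier

We write $\asymp$ for equality up to positive constant factors.

**Theorem 2** (Frontier)**.** *Let $m=m(\kappa,\alpha,\beta)$.*

*(i) If $\alpha=\beta<1/2$, then $m=2z_\alpha/\sqrt\kappa$.*

*(ii) For all $\kappa$ and all $\alpha\le\beta\le1/4$, with absolute constants,*

$$m\asymp\frac{z_\beta}{\sqrt\kappa}+\sqrt{\frac{z_\alpha}\kappa}+\frac{z_\alpha}\kappa.\tag{12}$$

*(iii) For fixed $\beta\in(0,1)$ and $\alpha\to0$, uniformly in $\kappa$,*

$$\kappa\,m\,A_\beta(m)=(1+o(1))\,z_\alpha.\tag{13}$$

*The upper bounds in (ii) and (iii) are attained by checksum monitors with blind detectors.*

*Proof:* Propositions 1 and 2 show that $0<m<\infty$.

(i) Combine Propositions 1(ii) and 5.

(ii) The bound (4) is at most $\beta$ for all $k\ge\kappa$ once

$$\kappa\nu^2\ge16\ln(2/\beta)\qquad\text{and}\qquad\kappa\nu a(\nu)\ge4(z_\alpha+z_{\beta/2}).$$

In the stated range, $\ln(2/\beta)\le Cz_\beta^2$ and $z_{\beta/2}\le Cz_\alpha$. Concavity gives $a(\nu)\ge a(1)\min(\nu,1)$. Both conditions thus hold when $\nu$ is a large constant multiple of the right side of (12), and the visibility is at most $\sqrt3\,\nu$.

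Conversely, Propositions 1(i) and 5 give $m\ge z_\alpha/\kappa$ and $m\ge2z_\beta/\sqrt\kappa$. If $m\ge1$, then $\sqrt{z_\alpha/\kappa}\le\sqrt m\le m$. If $m<1$, note that $m(\kappa,\alpha,1/4)\le m$. Apply Proposition 4 with miss probability $1/4$, $\eta=1/4$, $\bar\mu=1$ and $\mu\downarrow m$. It gives $z_\alpha\le C\kappa m^2+C$. Since $\kappa m^2\ge4z_{1/4}^2>1$, we get $z_\alpha\le2C\kappa m^2$.

(iii) It suffices to treat sequences with $\alpha\to0$ along which either $m$ is bounded or $m\to\infty$. Write $\varrho=\kappa mA_\beta(m)/z_\alpha$.

Suppose that $m$ is bounded. Proposition 4, with $\mu\downarrow m$ and $\eta$ arbitrarily small, gives $\liminf\varrho\ge1$. Assume that $\varrho\ge1+\delta$ along a subsequence, for some $\delta>0$. Then $\kappa m^2\to\infty$. Put $\nu=m/(1+2\eta)$. By Lemma 1, a sufficiently small fixed $\eta$ satisfies

$$(1-2\eta)\kappa\nu A_{\beta-\eta}(\nu)\ge(1+\delta/2)z_\alpha$$

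along the subsequence. Apply Proposition 3 with $\beta-\eta$ in place of $\beta$. On every state space it gives a monitor of visibility at most $(1+\eta)\nu<m$, whose miss probability is at most $\beta-\eta+o(1)$ uniformly in $k\ge\kappa$. This contradicts the definition of $m$.

Suppose that $m\to\infty$. Then $A_\beta(m)\to1$, and Proposition 1(i) gives $\liminf\varrho\ge1$. Assume again that $\varrho\ge1+\delta$ along a subsequence, and fix $\eta\in(0,1)$ with $(1-\eta)^2(1+\delta)>1$. Use Proposition 2 with $\nu_1=\sqrt m$ and $\nu=(1-\eta)m$. Its visibility bound is eventually below $m$.

The variable $k-D$ is nonnegative and has mean $k(1-a(\sqrt m))=o(k)$. Hence $D\ge(1-\eta)k$ with probability $1-o(1)$, uniformly in $k$. For $k\ge\kappa$ this gives $\nu D\ge(1-\eta)^2(1+\delta)z_\alpha$. By (3) the miss probability tends to zero, which is again a contradiction. ∎

Table I compares the three kinds of monitor. For fixed $\beta\le1/4$ and $\alpha\le\beta$, the Gaussian price exceeds the optimum by a factor of order $\sqrt{\min(z_\alpha,\kappa)}$.

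**TABLE I. Visibility needed at fixed $\beta$ as $\alpha\to0$**

| Mechanism | Knows the benign state | Least visibility satisfies |
|---|---|---|
| Matched statistic [1] | yes | $\kappa\mu\sim z_\alpha$ |
| Gaussian noise, fixed statistic | no | $\sqrt\kappa\,\mu\sim z_\alpha$ |
| Best of all mechanisms | no | $\kappa\mu A_\beta(\mu)\sim z_\alpha$ |

The terms of (12) describe three regimes. The first dominates when the miss probability is the binding requirement, and Gaussian monitoring is then of the right order if the two errors are comparable. The third dominates when the false-alarm budget is so small that the record must almost reveal each account. At fixed $\beta$ the matched price is then recovered. The second governs attacks on many accounts with rare false alarms. For fixed $\beta$, $\alpha\to0$ and $z_\alpha/\kappa\to0$, (13) and Lemma 1 give

$$m^2\sim\frac{1-\beta}{\varphi(z_{(1-\beta)/4})}\cdot\frac{z_\alpha}\kappa.\tag{14}$$

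In this regime the price of universal monitoring is a constant times the square root of the matched price.

## V. Strategic attackers

As in [1], let a missed attack of salience $k$ have impact $k^\gamma$, with $\gamma>0$. The defender commits to a mechanism of visibility at most $\mu$ and to tests of false-alarm probability at most $\alpha$. Its loss is the maximum, over pairs $(x,x^A)$, of impact times miss probability. Let $V$ be the supremum over $n$ and $\mathcal B$ of the infimum of this loss.

**Theorem 3** (Power law)**.** *For $0<\mu\le1$ and $\alpha\le1/4$, we have $V\asymp(z_\alpha/\mu^2)^\gamma$, with constants depending only on $\gamma$. If the defender is restricted to Gaussian monitors with a fixed statistic, the value is at least $\frac12\lfloor z_\alpha^2/\mu^2\rfloor^\gamma$.*

*Proof:* Use Proposition 2 with $\nu_1=\nu=\mu/\sqrt3$. The miss probability is at most $e^{-k\mu^2/48}+\Phi(z_\alpha-c_1k\mu^2)$ for an absolute $c_1>0$. Attacks with $k\le2z_\alpha/(c_1\mu^2)$ have impact within the claimed upper bound. For larger $k$, the expected undetected impact is at most

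$$k^\gamma\big[e^{-k\mu^2/48}+\Phi(-c_1k\mu^2/2)\big]\le C_\gamma\mu^{-2\gamma}.$$

Since $z_\alpha>0.67$, the upper bound follows.

By (12), $m(\kappa,\alpha,1/4)\ge c_0\sqrt{z_\alpha/\kappa}$ for an absolute $c_0>0$. Put $\kappa_0=c_0^2z_\alpha/\mu^2$. If $\kappa_0>1$, the integer $\kappa=\lceil\kappa_0\rceil-1\ge\kappa_0/2$ has $m(\kappa,\alpha,1/4)>\mu$. On some state space, every monitor then misses some attack of salience at least $\kappa$ with probability above $1/4$. If $\kappa_0\le1$, an attack on one account is missed with probability at least $\Phi(z_\alpha-1)>1/4$. In both cases $V\ge(\kappa_0/2)^\gamma/4$.

For a Gaussian monitor take $k=\lfloor z_\alpha^2/\mu^2\rfloor$, which we may assume is positive. The proof of Proposition 1 gives a pair at distance $k$ that is missed with probability at least $\Phi(z_\alpha-\mu\sqrt k)\ge1/2$. ∎

With a matched statistic the undetected impact scales as $\mu^{-\gamma}$ [1, Th. 3]. Without one it scales as $\mu^{-2\gamma}$, and no choice of mechanism restores the smaller exponent.

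## VI. Extensions

The lower bounds above use large sets of behaviors. The order of the frontier does not depend on this choice.

**Proposition 6** (Fixed set of behaviors)**.** *Fix $\mathcal B$ with $|\mathcal B|\ge2$, and take the supremum in Definition 1 over $n$ only. Then (12) still holds for $\alpha\le\beta\le1/4$, with absolute constants.*

*Proof:* The upper bound and Proposition 1(i) are unchanged. For the other lower bounds, restrict the mechanism to two behaviors.

In Proposition 5, use the chain that flips one random account, and run it for the even number $\kappa'\in\{\kappa,\kappa+1\}$ of steps. Its operator is self-adjoint and even powers are convex on $\mathbb R$, so (11) holds with exponent $\kappa'$. The chain reaches distance $\kappa'$ with probability at least $1-\kappa'^2/n$. This gives $m\ge2z_\beta/\sqrt{2\kappa}$.

In Proposition 4, use the uniform law on $\{0,1\}^k$ with $k=16\kappa$. Chebyshev's inequality gives $\Pr\{d(X,X')<\kappa\}\le1/4$, so (6) yields $\Pr\{L\ge\ell\}\ge1/2-e^\ell\alpha$. The right side of (7), with $1/2$ in place of $\beta$ and $\eta=1/4$, is $2/5+o(1)$. The same proof therefore gives $z_\alpha\le C\kappa\mu^2+C$ whenever $m<\mu\le1$. Since $\kappa m^2\ge2z_{1/4}^2$, we conclude as in Theorem 2(ii). ∎

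## VII. Implications

The privacy risk in [1] is $\sigma[(1-\tau)a(\mu)+\rho\lambda\beta]$, with data sensitivity $\sigma$, custodial trust $\tau$, breach severity $\rho$ and attack probability $\lambda$. Substituting $\mu=m(\kappa,\alpha,\beta)$ gives the frontier for universal monitors with guaranteed miss probability $\beta$. At fixed $\alpha\le\beta\le1/4$, its monitoring term decays as $\kappa^{-1/2}$, whereas the matched term decays as $\kappa^{-1}$. The matched formula can therefore understate the leakage of a universal record by an arbitrarily large factor.

The checksum detector uses the benign state. If its reference may be wrong in up to $j$ accounts, raising the threshold by $\nu j$ preserves the false-alarm budget, because $q_W$ is 1-Lipschitz. The mechanism itself needs no change.

Two limits should be kept in mind. The advantage over Gaussian monitoring is asymptotic: the dither width grows quickly as $\eta$ decreases, and we claim no gain at a budget such as $\alpha=0.01$. When $\alpha$ and $\beta$ both tend to zero and are unequal, we determine the frontier only up to constant factors.

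## VIII. Conclusion

For Hamming telemetry, the cost of making a record without the benign state is given by (12) up to constants when $\alpha\le\beta\le1/4$, and by (13) to first order at fixed miss probability and vanishing false-alarm budget. In the latter limit, the best mechanism reaches the group-privacy ceiling for a fraction $A_\beta(\mu)$ of the attacked accounts. It does so by releasing noisy lists and then checking the state against them. No mechanism can do better, because the true state lies near a state independent of the record, and the depth of the record can grow by only about $\mu$ per account on the way there.
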